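\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title[A short proof of the stepsize bound for DGD]
{A short proof of the stepsize bound for the decentralized gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 65K10, 90C26}
\keywords{Distributed optimization, Gradient descent, Invariant set}

\begin{abstract}
We give a short proof of Choi's theorem on the uniform boundedness of the
decentralized gradient descent (DGD)
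\[
x_k(t+1)=\sum_{j=1}^m w_{kj}x_j(t)-\alpha(t)\nabla f_k(x_k(t))
\]
with non-increasing stepsize and smooth, possibly non-convex, local costs.
A DGD step is a convex combination of a pure mixing step and any longer DGD
step, so a ball preserved by these two maps confines the iterates. The proof
covers the whole range of the stepsize, including its endpoint. A separate
refinement shows that the stepsize need not be monotone.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns a network of $m$ agents who jointly solve
\begin{equation}\label{eq-prob}
\min_{x\in\mathbb{R}^n}~f(x):=\frac1m\sum_{k=1}^m f_k(x),
\end{equation}
while agent $k$ has access to the local cost $f_k$ alone. In the
decentralized gradient descent \cite{NO}, each agent averages the states of
its neighbors and moves against its own gradient:
\begin{equation}\label{eq-dgd}
x_k(t+1)=\sum_{j=1}^m w_{kj}x_j(t)-\alpha(t)\nabla f_k(x_k(t)).
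\end{equation}
The stepsizes $\alpha(t)$ are positive, and the mixing matrix
$W=\{w_{kj}\}$ is symmetric and doubly stochastic. We write $\lambda_m(W)$
for its smallest eigenvalue.

When the gradients of the costs are unbounded, convergence estimates such as
those of \cite{YLY,CK} start from the following property.

\begin{defn}
We call the iterates of \eqref{eq-dgd} uniformly bounded if
$\sup_{t\ge0}\max_{1\le k\le m}\|x_k(t)\|<\infty$.
\end{defn}

Suppose that the network is connected, each $f_k$ is $L$-smooth, and $f$ is
strongly convex. For convex local costs, Yuan-Ling-Yin \cite{YLY} treated
constant stepsizes up to $(1+\lambda_m(W))/L$. Choi-Kim \cite{CK} allowed
non-convex local costs and a varying stepsize, in a smaller range.

\begin{thm}[\cite{CK}]\label{thm-ck}
Let each $f_k$ be $L$-smooth and let $f$ be $\mu_f$-strongly convex. Put
$\eta=\frac{\mu_fL}{\mu_f+L}$, and let $\beta<1$ be the second largest
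modulus of the eigenvalues of $W$. If the stepsize is non-increasing and
$\alpha(0)<\frac{\eta(1-\beta)}{L(\eta+L)}$, then the iterates are uniformly
bounded.
\end{thm}

Choi \cite{C} described the admissible stepsizes in terms of a penalized
cost. For $\bx=(x_1,\dots,x_m)\in\mathbb{R}^{nm}$ and $\alpha\ge0$, set
$\bW=W\otimes I_n$ and
\begin{equation}\label{eq-G}
\bF(\bx)=\sum_{k=1}^m f_k(x_k),\qquad
G_\alpha(\bx)=\alpha\bF(\bx)+\frac12\bx^T(I-\bW)\bx.
\end{equation}
As in \cite{YLY}, the algorithm \eqref{eq-dgd} takes the form
\begin{equation}\label{eq-T}
\bx(t+1)=T_{\alpha(t)}(\bx(t)),\qquad
T_\alpha(\bx):=\bx-\nabla G_\alpha(\bx)=\bW\bx-\alpha\nabla\bF(\bx).
\end{equation}
Our subject is the main theorem of \cite{C}.

\begin{thm}[{\cite[Theorem 1.6]{C}}]\label{thm-main}
Let each $f_k$ be $L$-smooth, and let $G_{\alpha_0}$ be strongly convex for
some $\alpha_0>0$. If the stepsize is non-increasing and
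\begin{equation}\label{eq-range}
\alpha(0)\le\min\Big\{\frac{1+\lambda_m(W)}{L},~\alpha_0\Big\},
\end{equation}
then the iterates of \eqref{eq-T} are uniformly bounded for every initial
point.
\end{thm}

\begin{rem}\label{rem-norm}
Two conventions of \cite{C} need a comment. First, the symmetry of $W$ is
implicit there, being necessary for writing \eqref{eq-dgd} as a gradient
step. Second, $\bF$ is defined there with a factor $1/m$. For the iteration
$\bx(t+1)=\bx(t)-\nabla G_{\alpha(t)}(\bx(t))$ with that factor, boundedness
follows by applying Theorem \ref{thm-main} to the $L$-smooth costs $f_k/m$.
For the iteration \eqref{eq-dgd} itself the factor has to be omitted, as we
show in Section \ref{sec-5}.
\end{rem}

The proof in \cite{C}, which is the only one we know of, has three stages.
It first shows that the minimizer of $G_\alpha$ is bounded and locally
Lipschitz as a function of $\alpha$. It then tracks the distance from
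$\bx(t)$ to this moving minimizer until the stepsize falls below a
threshold. For all later times it appeals to Theorem \ref{thm-ck}, which in
turn requires coupled estimates for the average state and the consensus
error. This suggests two questions.

\medskip
\noindent\textbf{Question 1:} \emph{Can Theorem \ref{thm-main} be proved
without following the minimizers and without Theorem \ref{thm-ck}?}

\medskip
\noindent\textbf{Question 2:} \emph{Is the monotonicity of the stepsize
needed?}
\medskip

We answer the first question by using that $T_\alpha$ is affine in $\alpha$:
\begin{equation}\label{eq-key}
T_\alpha(\bx)=\Big(1-\frac{\alpha}{a}\Big)\bW\bx+\frac{\alpha}{a}\,T_a(\bx),
\qquad 0<\alpha\le a.
\end{equation}
The matrix $\bW$ preserves every ball centered at the origin, and a
contraction preserves every large one. Hence, if the single map $T_a$ is a
contraction, one ball serves for all stepsizes below $a$, however small they
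are. The contraction property is the textbook estimate for a gradient step.
In the range \eqref{eq-range} it can fail only at the endpoint, and a
non-increasing stepsize either stays there forever or leaves it for good.

Replacing the ball by a slightly smaller convex set also settles the second
question. This extension plays no role in the proof of
Theorem~\ref{thm-main}.

\begin{thm}\label{thm-any}
Let the costs be as in Theorem \ref{thm-main}. If
\[
0<\alpha(t)\le\min\Big\{\frac{1+\lambda_m(W)}{L},~\alpha_0\Big\}
\qquad\text{for all }t\ge0,
\]
then the iterates of \eqref{eq-T} are uniformly bounded, with a bound that
does not depend on the sequence $\{\alpha(t)\}$.
\end{thm}

The tools we use are known. When $T_a$ is a contraction, \eqref{eq-key}
exhibits DGD as a viscosity iteration in the sense of Moudafi \cite{M}, and
our ball argument is the usual boundedness step for that iteration; see Xu
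\cite{X}, and Sabach-Shtern \cite{SS} for the case where the contraction is
a gradient step. For DGD with strongly convex local costs that change in
time, Hendrickx-Rabbat \cite[Theorem 4 and Lemma 1]{HR} found an invariant
ball, and used its convexity to interpolate between the identity and one
gradient step. Larsson-Michelusi \cite{LM} developed a general analysis of
DGD by contraction mappings for strongly convex objectives. For the
gradient-push algorithm with constant stepsize and convex local costs,
Choi-Choi-Kim \cite[Theorems 2.3 and 2.4]{CCK} obtained a contraction factor
$1-C\alpha$, determined in the quadratic case by the factor at one reference
stepsize, and bounded the fixed points by comparison with the origin. The
point of this note is that the hypothesis on $G_{\alpha_0}$ supplies the one
contraction that \eqref{eq-key} calls for, even for non-convex local costs.

Section \ref{sec-2} computes a Lipschitz constant of $T_\alpha$, and Section
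\ref{sec-3} completes the proof of Theorem \ref{thm-main}. Theorem
\ref{thm-any} is proved in Section \ref{sec-4}, and Section \ref{sec-5}
contains two examples.

\section{Properties of the map $T_\alpha$}\label{sec-2}

We use the Euclidean norm and its operator norm, and $A\preceq B$ means that
$B-A$ is positive semidefinite. The hypotheses on $W$ and on the costs are
recorded below.

\begin{ass}\label{ass-W}
The matrix $W$ is symmetric and doubly stochastic.
\end{ass}

\begin{ass}\label{ass-f}
Each $f_k$ is $L$-smooth, that is, $\nabla f_k$ is $L$-Lipschitz. For some
$\alpha_0,\mu>0$ the function $G_{\alpha_0}$ is $\mu$-strongly convex, that
is, $G_{\alpha_0}-\frac\mu2\|\cdot\|^2$ is convex.
\end{ass}

Both assumptions are in force in Sections \ref{sec-2}--\ref{sec-4}. We
abbreviate $\lambda=\lambda_m(W)$ and $\sigma=\mu/\alpha_0$. The eigenvalues
of $\bW$ lie in $[\lambda,1]\subset[-1,1]$, so $\|\bW\|\le1$ and the
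quadratic form $G_0$ is convex. Since $\nabla\bF$ acts block by block, $\bF$
is $L$-smooth.

The next lemma is the standard bound for a gradient step (compare
\cite[(28)]{LM}). We include its proof.

\begin{lem}\label{lem-lip}
For $0<a\le\alpha_0$, the function $G_a$ is $\sigma a$-strongly convex, and
for all $\bx,\by\in\mathbb{R}^{nm}$ we have
\begin{equation}\label{eq-lip}
\|T_a(\bx)-T_a(\by)\|\le q(a)\|\bx-\by\|,\qquad
q(a):=\max\{1-\sigma a,~aL-\lambda\}.
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from
$G_a=\frac{a}{\alpha_0}G_{\alpha_0}+(1-\frac{a}{\alpha_0})G_0$. If $\bF$ is
$C^2$, the Jacobian $M=\bW-a\nabla^2\bF=I-\nabla^2G_a$ of $T_a$ is
symmetric, and at every point
\begin{equation}\label{eq-M}
(\lambda-aL)I\preceq\bW-aLI\preceq M\preceq(1-\sigma a)I.
\end{equation}
Thus $\|M\|\le q(a)$, and the mean value inequality gives \eqref{eq-lip}.

In general, convolve $\bF$ with a smooth even probability density supported
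in the ball of radius $\epsilon$. Such a convolution preserves the constants
of smoothness and strong convexity, and it changes $G_0$ only by an additive
constant. So the preceding argument applies to the smoothed function. Its
gradient is within $L\epsilon$ of $\nabla\bF$, and \eqref{eq-lip} follows on
letting $\epsilon\to0$.
\end{proof}

\section{Boundedness property}\label{sec-3}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Suppose first that the stepsize is a constant $a$. Then $q(a)\le1$ by
\eqref{eq-range}. The strongly convex function $G_a$ has a minimizer $\bz$,
which is a fixed point of $T_a$. By \eqref{eq-lip} we get
$\|\bx(t)-\bz\|\le\|\bx(0)-\bz\|$ for all $t$.

Otherwise there is a time $t_0$ with $a:=\alpha(t_0)<\alpha(0)$. Then
$aL-\lambda<1$ by \eqref{eq-range}, and so $q:=q(a)<1$. Put
\[
R=\max\Big\{\|\bx(t_0)\|,~\frac{\|T_a(0)\|}{1-q}\Big\}.
\]
Whenever $\|\bx\|\le R$, we have
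\[
\|\bW\bx\|\le R\qquad\text{and}\qquad
\|T_a(\bx)\|\le qR+\|T_a(0)\|\le R.
\]
For $t\ge t_0$ we have $\alpha(t)\le a$, so by \eqref{eq-key} the point
$\bx(t+1)$ lies on the segment joining $\bW\bx(t)$ and $T_a(\bx(t))$. By
induction, $\|\bx(t)\|\le R$ for all $t\ge t_0$. Only finitely many iterates
precede $t_0$, and the theorem follows.
\end{proof}

\section{Boundedness property for non-monotone stepsize}\label{sec-4}

Here we prove Theorem \ref{thm-any}. Fix
$a=\min\{(1+\lambda)/L,\alpha_0\}$. The hypothesis of the theorem forces
$a>0$, and hence $\lambda>-1$. Although $T_a$ need not be a contraction, it
becomes one after a further mixing step.

\begin{lem}\label{lem-WT}
If $\lambda<1$, then the map $\bx\mapsto\bW T_a(\bx)$ is Lipschitz with a
constant $\rho<1$.
\end{lem}

\begin{proof}
Put $\nu=\sigma a$. Our constant $\rho$ will depend only on $\nu$ and $W$,
so by the smoothing in Lemma \ref{lem-lip} we may assume that $\bF$ is
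$C^2$. From \eqref{eq-M} and $aL\le1+\lambda$ we get
\[
I+M\succeq\bW-\lambda I\succeq0\qquad\text{and}\qquad(1-\nu)I-M\succeq0.
\]
The matrices $I+M$ and $(1-\nu)I-M$ commute, so their product
$I-\nu(I+M)-M^2$ is positive semidefinite. It follows that
$M^2\preceq I-\nu(\bW-\lambda I)$, and therefore
\[
(\bW M)(\bW M)^T=\bW M^2\bW\preceq\bW^2\big(I-\nu(\bW-\lambda I)\big).
\]
The eigenvalues of the right side are $s^2(1-\nu(s-\lambda))$, where
$s\in[\lambda,1]$ runs over the eigenvalues of $W$. For $s=1$ this equals
$1-\nu(1-\lambda)<1$, and for $s<1$ it is at most $s^2<1$. Calling the
largest of these numbers $\rho^2$, we obtain $\|\bW M\|\le\rho<1$ at every
point. The mean value inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-any}]
By \eqref{eq-key}, it suffices to find a bounded convex set $K$ which
contains $\bx(0)$ and is mapped into itself by both $\bW$ and $T_a$. Let
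$\bz$ be the minimizer of $G_a$. Since $T_a(\bz)=\bz$ and $q(a)\le1$, the
map $T_a$ preserves every ball centered at $\bz$. If $\lambda=1$, then
$\bW=I$, and such a ball can be taken as $K$.

If $\lambda<1$, take $\rho$ from Lemma \ref{lem-WT} and define
\begin{gather*}
R=\max\Big\{\|\bx(0)\|+\|\bz\|,~\frac{2\|\bz\|}{1-\rho}\Big\},\\
K=\big\{\bx~:~\|\bx-\bz\|\le R,\quad\|\bW\bx\|\le R-\|\bz\|\big\}.
\end{gather*}
This set is bounded and convex, and it contains $\bx(0)$. Let $\bx\in K$.
Then $\bW\bx\in K$, because
\[
\|\bW\bx-\bz\|\le\|\bW\bx\|+\|\bz\|\le R,\qquad
\|\bW^2\bx\|\le\|\bW\bx\|\le R-\|\bz\|.
\]
Also $T_a(\bx)\in K$, because $\|T_a(\bx)-\bz\|\le R$ and, by Lemma
\ref{lem-WT},
\[
\|\bW T_a(\bx)\|\le\|\bW T_a(\bz)\|+\rho\|\bx-\bz\|
\le\|\bz\|+\rho R\le R-\|\bz\|.
\]
Hence all iterates lie in $K$, which was defined without reference to
$\{\alpha(t)\}$.
\end{proof}

\section{Examples}\label{sec-5}

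In both examples $m=2$, $n=1$, $L=2$, and all entries of $W$ equal $1/2$.
Thus $\lambda_m(W)=0$ and $(1+\lambda_m(W))/L=1/2$.

The first example explains why Section \ref{sec-3} treats the constant
stepsize separately. Let $f_1(x)=(x-1)^2$ and $f_2(x)=(x+1)^2$, so that
$G_\alpha$ is strongly convex for every $\alpha>0$. At the endpoint
$a=1/2$ we have
\[
T_a(s,-s)=(1-s,~s-1)\qquad\text{for all }s\in\mathbb{R}.
\]
This is a reflection of the line $x_1+x_2=0$. So $T_a$ is not a contraction,
and it preserves no ball centered at the origin.

The second example justifies the normalization in Remark \ref{rem-norm}. Let
$f_1(x)=x^2$ and $f_2(x)=-x^2/2$. Then
\[
\nabla^2G_\alpha=
\begin{pmatrix}\frac12+2\alpha&-\frac12\\[2pt]-\frac12&\frac12-\alpha\end{pmatrix},
\qquad
\det\nabla^2G_\alpha=\frac{\alpha(1-4\alpha)}{2}.
\]
Hence $G_\alpha$ is strongly convex exactly for $0<\alpha<1/4$. For
$\alpha>1/4$ the linear map $T_\alpha=I-\nabla^2G_\alpha$ has an eigenvalue
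larger than $1$, and \eqref{eq-dgd} with constant stepsize $\alpha$ diverges
from a corresponding eigenvector. If a factor $1/m=1/2$ were inserted in the
definition of $\bF$ while \eqref{eq-dgd} was left unchanged, then
\eqref{eq-range} would admit the divergent choice
$\alpha(t)\equiv\alpha_0=1/3$.

\end{document}
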